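# A Direct Proof of the Comparison Theorem for the Better Solution Principle

Claude

*Autonomous unpublished manuscript*

**Abstract** The better solution principle (BSP) says that, of two solutions to a statistical minimization problem, the one with the smaller objective value is asymptotically at least as likely to be a good decision. Its basis is the Strong Comparison Theorem of Xiong (2014a). We prove this theorem by a single union bound. The proof dispenses with one hypothesis and gives an inequality for every sample size, which is attained on countable decision spaces. The same argument proves both of Xiong's comparison theorems for decision spaces that change with the sample size. The remaining comparison theorem, the weak one for a fixed decision space, is false as stated, even for the likelihood of a normal mean. We replace it with a sharp bound.

**KEY WORDS:** Comparison theorem; Counterexample; Maximum likelihood; Separation property; Union bound.

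## 1 Introduction

An estimator is often defined as the minimizer of a function that cannot be minimized exactly. One then computes several candidates and keeps the one with the lowest value. Results about the exact minimizer do not by themselves justify this practice.

Xiong (2014b) justified it for variable screening in linear models. Xiong (2014a) named the general assertion the *better solution principle* (BSP) and based it on four comparison theorems. The main one is the Strong Comparison Theorem: BSP holds if, with probability tending to one, the objective values of the good decisions are uniformly below those of the bad ones. A classical antecedent is Wald (1949), whose consistency theorem covers any estimator with likelihood at least that of the true parameter. The need for uniformity in such results is also classical; see Bahadur (1958). Below, "Xiong's Theorem 3.1" and similar references are to Xiong (2014a).

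The only earlier proof of the general theorem known to us is the original one. It first shows by contradiction that a certain joint event has vanishing probability. It then decomposes the success probability of each solution according to the location of the other, and matches the terms. We keep Xiong's observation that separation rules out this joint event, and show that neither decomposition is needed. One inclusion of events suffices, in the manner of the usual consistency proof for M-estimators (van der Vaart 1998, Theorem 5.7). No result from these works is used in our proofs.

Section 2 gives an example showing what has to be controlled. Section 3 proves the three valid comparison theorems and corrects the fourth; the main proof is that of Theorem 3.1. Section 4 treats the normal likelihood, and Section 5 discusses the scope of the results.

## 2 A small example where BSP fails

Let the decisions be $0,1,2,\ldots$, and let $0$ be the only good one. For sample size $n\geqslant1$, take the nonrandom objective function

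$$\psi_n(0)=0,\qquad \psi_n(n)=-1,\qquad \psi_n(y)=1\quad\text{for } y\notin\{0,n\}.$$

Each bad decision $y$ loses to $0$ as soon as $n>y$. Yet the solution $\xi_n=n$ always has a smaller objective value than $\eta_n=0$, although $\xi_n$ is always bad and $\eta_n$ is always good.

BSP fails here because at every $n$ some bad decision scores at least as well as some good one. We will call such a pair an inversion, and bound the failure of BSP by the probability that one exists.

## 3 Proofs of the comparison theorems

We work on a probability space $(\Omega,\mathfrak F,P)$ and keep Xiong's convention that the sets and maps considered are measurable. The real-valued objective function $\psi_n(x,\mathbb X_n)$ depends on a decision $x$ and the sample $\mathbb X_n$, and is abbreviated to $\psi_n(x)$. A statistic is a function of $\mathbb X_n$. The set of good decisions is taken to be nonempty, although Theorems 3.1 and 3.4 do not use this.

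### 3.1 When the decision space is fixed

Let $\mathfrak A$ and $\mathfrak B$ be the sets of good and bad decisions in a decision space $\mathfrak D$. They need not cover $\mathfrak D$.

**Definition 3.1** (Xiong 2014a)**.** The sequence $\{\psi_n\}$ *strongly separates* $\mathfrak A$ from $\mathfrak B$ if

$$P\Big(\sup_{x\in\mathfrak A}\psi_n(x)<\inf_{y\in\mathfrak B}\psi_n(y)\Big)\to1.\tag{1}$$

It *weakly separates* them if, for each $x\in\mathfrak A$ and $y\in\mathfrak B$, the event

$$E(x,y)=\Big\{\limsup_{n\to\infty}\,[\psi_n(x)-\psi_n(y)]<0\Big\}\tag{2}$$

has probability one. The intersection of all these events is denoted by $E$.

**Definition 3.2.** An *inversion* is a pair $(x,y)\in\mathfrak A\times\mathfrak B$ with $\psi_n(y)\leqslant\psi_n(x)$. The event that an inversion exists at sample size $n$ is denoted by $I_n$.

**Theorem 3.1 (Strong Comparison Theorem).** *Let $\xi_n$ and $\eta_n$ be $\mathfrak D$-valued statistics with $\psi_n(\xi_n)\leqslant\psi_n(\eta_n)$. Then, for every $n$,*

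$$P(\eta_n\in\mathfrak A)\leqslant P(\xi_n\in\mathfrak A)+P(\xi_n\notin\mathfrak A\cup\mathfrak B)+P(I_n).\tag{3}$$

*If moreover $\{\psi_n\}$ strongly separates $\mathfrak A$ from $\mathfrak B$ and $P(\xi_n\in\mathfrak A\cup\mathfrak B)\to1$, then*

$$\liminf_{n\to\infty}\,[P(\xi_n\in\mathfrak A)-P(\eta_n\in\mathfrak A)]\geqslant0.\tag{4}$$

*Proof.* If $\eta_n\in\mathfrak A$, then $\xi_n\in\mathfrak A$, or $\xi_n\notin\mathfrak A\cup\mathfrak B$, or $(\eta_n,\xi_n)$ is an inversion. This gives (3). An inversion forces $\inf_{\mathfrak B}\psi_n\leqslant\sup_{\mathfrak A}\psi_n$, so under the further hypotheses the last two terms of (3) tend to zero. $\square$

**Remark 3.1.** Xiong's Theorem 3.1 is the conclusion (4) under the additional hypothesis $P(\eta_n\in\mathfrak A\cup\mathfrak B)\to1$, so it is contained in Theorem 3.1. The use of $I_n$ costs no extra measurability, since the proof is unchanged if $I_n$ is replaced by the complement of the event in (1).

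Xiong's Theorem 3.2, on the exact minimizer, is a special case.

**Corollary 3.1.** *Assume (1). If $\xi_n$ minimizes $\psi_n$ over a set containing $\mathfrak A$ and $P(\xi_n\in\mathfrak A\cup\mathfrak B)\to1$, then $P(\xi_n\in\mathfrak A)\to1$.*

*Proof.* In Theorem 3.1, take $\eta_n$ to be a fixed point of $\mathfrak A$. $\square$

The next theorem shows that the term $P(I_n)$ in (3) cannot be reduced.

**Theorem 3.2.** *Let $\mathfrak A$ and $\mathfrak B$ be countable and disjoint. Among all statistics $\xi_n,\eta_n$ with values in $\mathfrak A\cup\mathfrak B$ and $\psi_n(\xi_n)\leqslant\psi_n(\eta_n)$,*

$$\max\,[P(\eta_n\in\mathfrak A)-P(\xi_n\in\mathfrak A)]=P(I_n).$$

*Hence (4) holds for all such statistics if and only if $P(I_n)\to0$.*

*Proof.* The upper bound is (3). To attain it, enumerate $\mathfrak A\times\mathfrak B$. On $I_n$, let $(\eta_n,\xi_n)$ be the first inversion in the list. Off $I_n$, let both statistics equal a fixed point of $\mathfrak A$. Then $P(\eta_n\in\mathfrak A)=1$ and $P(\xi_n\in\mathfrak A)=1-P(I_n)$. $\square$

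We turn to weak separation. Suppose that $\psi_n(\xi_n)\leqslant\psi_n(\eta_n)$ and that both statistics lie in $\mathfrak A\cup\mathfrak B$ with probability tending to one. Xiong's Theorem 3.3 asserts that weak separation makes the left side of (4) at least $-P(\Omega\setminus E)$. Xiong's Corollary 3.1 asserts (4) itself when the statistics take values in a countable set.

Both assertions are false. In Section 2, take $\mathfrak A=\{0\}$ and $\mathfrak B=\{1,2,\ldots\}$. The decision space is countable and $E=\Omega$, but the left side of (4) is $-1$. The original proof substitutes $\eta_n(\omega)$ and $\xi_n(\omega)$, which move with $n$, into the limit in (2), which concerns fixed points. A correct statement has to account for this movement.

**Theorem 3.3 (Corrected Weak Comparison Theorem).** *Let $\{\psi_n\}$ weakly separate $\mathfrak A$ from $\mathfrak B$. Let $\xi_n,\eta_n$ be statistics with $\psi_n(\xi_n)\leqslant\psi_n(\eta_n)$ and $P(\xi_n\in\mathfrak A\cup\mathfrak B)\to1$. Put*

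$$\rho=\inf_F\,\limsup_{n\to\infty}P\big(\{\xi_n,\eta_n\}\not\subset F\big),$$

*where $F$ ranges over the finite subsets of $\mathfrak D$. Then*

$$\liminf_{n\to\infty}\,[P(\xi_n\in\mathfrak A)-P(\eta_n\in\mathfrak A)]\geqslant-\rho.$$

*In particular, (4) holds if the statistics take values in one finite set.*

*Proof.* Fix a finite $F$. By (2), each pair in $(\mathfrak A\cap F)\times(\mathfrak B\cap F)$ is almost surely an inversion for only finitely many $n$. There are finitely many such pairs, so the probability that one of them is an inversion at sample size $n$ tends to zero. The three cases in the proof of Theorem 3.1 therefore give

$$P(\eta_n\in\mathfrak A)\leqslant P(\xi_n\in\mathfrak A)+P\big(\{\xi_n,\eta_n\}\not\subset F\big)+o(1).$$

Let $n\to\infty$ and take the infimum over $F$. $\square$

**Remark 3.2.** This bound is attained for every value of $\rho$. In Section 2, let the sample contain a variable $U$ that is uniform on $(0,1)$, and fix $r\in[0,1]$. Keep $\eta_n=0$, and take $\xi_n=n$ if $U\leqslant r$ and $\xi_n=0$ otherwise. Then $\rho=r$ and $P(\xi_n\in\mathfrak A)-P(\eta_n\in\mathfrak A)=-r$.

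### 3.2 When the decision space changes with $n$

Now $\psi_n$ is defined on a space $\mathfrak D_n$, and $\mathfrak A,\mathfrak B\subset\prod_n\mathfrak D_n$ are sets of sequences. For $x=\{x_n\}$ and $y=\{y_n\}$, define $E(x,y)$ by (2) with $\psi_n(x_n)-\psi_n(y_n)$ in the brackets. Weak separation and $E$ are then defined as before. The *product case* is that in which $\mathfrak A=\prod_n\mathfrak A_n$ and $\mathfrak B=\prod_n\mathfrak B_n$. In this case strong separation and $I_n$ are defined using $\mathfrak A_n$ and $\mathfrak B_n$.

Throughout this subsection, $\xi=\{\xi_n\}$ and $\eta=\{\eta_n\}$ are sequences of statistics that take values in $\mathfrak A\cup\mathfrak B$ and satisfy $\psi_n(\xi_n)\leqslant\psi_n(\eta_n)$ for all $n$. With $J=\{\eta\in\mathfrak A,\ \xi\in\mathfrak B\}$, the union bound reads

$$P(\eta\in\mathfrak A)\leqslant P(\xi\in\mathfrak A)+P(J).\tag{5}$$

The first result below is Xiong's Theorem 3.4. The second combines Xiong's Theorem 3.6 and Corollary 3.2. Their proofs were omitted in the original.

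**Theorem 3.4 (Strong Comparison Theorem for sequences).** *In the product case, strong separation implies*

$$\liminf_{n\to\infty}\,[P(\xi_n\in\mathfrak A_n)-P(\eta_n\in\mathfrak A_n)]\geqslant0\qquad\text{and}\qquad P(\xi\in\mathfrak A)\geqslant P(\eta\in\mathfrak A).$$

*Proof.* Inequality (3) involves a single $n$, so it holds for $\mathfrak A_n$ and $\mathfrak B_n$. Since $\xi_n\in\mathfrak A_n\cup\mathfrak B_n$ and $P(I_n)\to0$, the first assertion follows. Also $J\subset I_n$ for every $n$, so $P(J)=0$ in (5). $\square$

For the same reason Corollary 3.1 holds for $\mathfrak A_n$ and $\mathfrak B_n$, which gives Xiong's Theorem 3.5.

**Theorem 3.5 (Weak Comparison Theorem for sequences).** *Assume weak separation. Put $c=0$ if $\xi$ and $\eta$ take values in a countable set of sequences, and $c=P(\Omega\setminus E)$ otherwise. Then*

$$P(\xi\in\mathfrak A)-P(\eta\in\mathfrak A)\geqslant-c.$$

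*In the product case, also $P(\xi_n\in\mathfrak A_n)-P(\eta_n\in\mathfrak A_n)\geqslant-c$ for all large $n$.*

*Proof.* If $\omega\in J$, then $\omega\notin E(\eta(\omega),\xi(\omega))$, because $\psi_n(\eta_n)-\psi_n(\xi_n)\geqslant0$ for all $n$. Thus $J\subset\Omega\setminus E$, and in the countable case $J$ is covered by countably many null sets. The first assertion follows from (5).

Consider the product case. If $\mathfrak B$ is empty, then $\xi_n\in\mathfrak A_n$ always and there is nothing to prove. Otherwise $\mathfrak A_n\cap\mathfrak B_n=\emptyset$ for all large $n$. Indeed, if this failed, some $x\in\mathfrak A$ and $y\in\mathfrak B$ would agree at infinitely many indices, making $E(x,y)$ empty. For large $n$, therefore, a sequence in $\mathfrak A\cup\mathfrak B$ lies in $\mathfrak A$ exactly when its $n$th term lies in $\mathfrak A_n$, and the two assertions coincide. $\square$

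**Remark 3.3.** The countability condition concerns whole sequences. It does not follow from finiteness of each $\mathfrak D_n$, since an infinite product of two-point sets is uncountable.

## 4 Greater likelihood for a normal mean

Xiong's first application is to maximum likelihood. The good decisions form a sublevel set of the Kullback–Leibler divergence from the true distribution, and the bad decisions form its complement. We show that the failure found in Section 3.1 occurs in this application too.

Let $X_1,X_2,\ldots$ be independent $N(\theta,1)$ variables with true mean $0$, and let $\bar X_n$ be the mean of the first $n$. Up to a term free of $\theta$, the negative log-likelihood is $\psi_n(\theta)=n(\theta-\bar X_n)^2/2$. The divergence is $\theta^2/2$, so the good set is $\mathfrak A=[-\epsilon,\epsilon]$ for some $\epsilon>0$.

**Proposition 4.1.** *(i) Let $\mathfrak B=\mathbb R\setminus\mathfrak A$. Then weak separation holds with $P(E)=1$. Nevertheless, there are statistics with values in a fixed countable set such that, for every $n$,*

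$$\psi_n(\xi_n)\leqslant\psi_n(\eta_n),\qquad P(\eta_n\in\mathfrak A)=1,\qquad P(\xi_n\in\mathfrak A)=0.$$

*(ii) Let $\mathfrak B=\{\theta:|\theta|\geqslant\epsilon+\gamma\}$ with $\gamma>0$. Then $P(I_n)=2\Phi(-\gamma\sqrt n/2)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Write $t=|\bar X_n|$, and let $s$ be the sign of $\bar X_n$.

(i) By the strong law of large numbers, $\bar X_n\to0$ almost surely. On that event,

$$[\psi_n(x)-\psi_n(y)]/n\to(x^2-y^2)/2<0$$

for all $x\in\mathfrak A$ and $y\in\mathfrak B$ simultaneously. Hence $P(E)=1$.

On the null event $t=0$, put $\xi_n=\eta_n=0$. Otherwise put

$$k=\lceil1/t\rceil,\qquad \eta_n=-s\epsilon\in\mathfrak A,\qquad \xi_n=s(\epsilon+1/k)\in\mathfrak B.$$

Since $0<1/k\leqslant t$, we have $-t<\epsilon+1/k-t\leqslant\epsilon$. Therefore

$$|\xi_n-\bar X_n|=|\epsilon+1/k-t|<\epsilon+t=|\eta_n-\bar X_n|,$$

so $\psi_n(\xi_n)<\psi_n(\eta_n)$.

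(ii) An inversion $(x,y)$ satisfies

$$\epsilon+\gamma-t\leqslant|y-\bar X_n|\leqslant|x-\bar X_n|\leqslant\epsilon+t,$$

so $t\geqslant\gamma/2$. Conversely, if $t\geqslant\gamma/2$, then $|\epsilon+\gamma-t|\leqslant\epsilon+t$, and $(-s\epsilon,\ s(\epsilon+\gamma))$ is an inversion. Thus $I_n=\{|\bar X_n|\geqslant\gamma/2\}$, and the formula follows from $\bar X_n\sim N(0,1/n)$. $\square$

## 5 Discussion

### 5.1 Summary

The Strong Comparison Theorem follows from the union bound (3). For countable, disjoint sets of good and bad decisions, the probability of an inversion is exactly the largest loss in success probability that can result from preferring the smaller objective value. The two comparison theorems for sequences follow from the same division into cases.

### 5.2 Limitations

The original proof of the Strong Comparison Theorem was already short, and ours shares its underlying observation. The simplification consists in removing the argument by contradiction, both decompositions, and the hypothesis on $\eta_n$.

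Xiong's Theorem 3.3 and Corollary 3.1 cannot be proved as stated, and Theorem 3.3 above is a replacement for them. Our counterexamples do not contradict the separation properties that Xiong states for particular models, which we have not reproved. They show that, where only weak separation is available, BSP for general data-dependent solutions needs a further argument, such as a bound on $P(I_n)$.

## References

Bahadur, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā* **20** 207–210.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics* **20** 595–601.

Xiong, S. (2014a). Better solution principle: A facet of concordance between optimization and statistics. arXiv:1402.3748.

Xiong, S. (2014b). Better subset regression. *Biometrika* **101** 71–84. arXiv:1212.0634.
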